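# The Exact Relative Belief Ratio of the Dirichlet Process MMD Test: A Data-Free Limit for Matérn Kernels and Oscillation for the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A family of Bayesian nonparametric goodness-of-fit tests centres a Dirichlet process at the null distribution and reports the relative belief ratio, at zero, of the maximum mean discrepancy (MMD) from the null. This ratio is a limit over shrinking balls, and in practice it is approximated with one ball of fixed size. We ask what the limit is. For smooth univariate nulls and Matérn kernels of half-integer order, we prove that it exists and equals $\prod_{i=0}^{n-1}(1+i/a)$ for every sample of $n$ distinct points, where $a$ is the concentration parameter. The exact test therefore supports the null however poor the fit. The same holds for the Cramér–von Mises distance. For the Gaussian kernel and the uniform null on a circle, we prove that the limit does not exist: for almost every sample, the verdict changes infinitely often as the ball shrinks. The second result rests on an exact formula for the posterior density of the trigonometric moments of a Dirichlet process.

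## 1 Introduction

Goodness-of-fit (GOF) tests ask whether a sample could have come from a hypothesized distribution $H$. Fazeli-Asl, Zhang and Lin (2023) give a Bayesian nonparametric test that needs only draws from $H$. They place a Dirichlet process (DP) prior centred at $H$ on the unknown distribution $F$, and compare the prior and posterior laws of the MMD between $F$ and $H$. Their measure of evidence is the relative belief (RB) ratio at MMD $=0$. They estimate it by the ratio of the posterior to the prior probability of a ball whose prior probability is $0.05$.

In this paper, we determine the quantity being estimated. One might expect a smaller ball to give a more faithful measure of fit. We show instead that the limit does not measure fit, and that the way it fails depends on the kernel. For Matérn kernels on the line, it depends on distinct observations only through their number. For the Gaussian kernel on the circle, there is no limit. The test with a fixed ball remains a sensible procedure, but its radius is part of the definition of the test and cannot be treated as a numerical tolerance.

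Section 2 reviews earlier work. Section 3 defines the exact ratio and treats rounded data in any dimension. Section 4 covers Matérn kernels, Section 5 covers the Gaussian kernel, and Section 6 concludes. The proofs are in the supplementary material.

## 2 Previous Work

### 2.1 Maximum Mean Discrepancy

Let $k$ be a bounded continuous kernel on a Polish space $\mathfrak X$, with reproducing kernel Hilbert space $\mathcal H$. We identify a finite signed measure $\nu$ with its mean embedding in $\mathcal H$, so that $\|\nu\|=\sup\{\int f\,d\nu:\|f\|_{\mathcal H}\le1\}$. The MMD from the null (Gretton et al., 2012) is

$$D(F)=\|F-H\|.$$

Throughout, $H$ is a non-atomic probability measure.

### 2.2 Bayesian Methods: The Dirichlet Process, Relative Belief and Bayes Factors

Let $\Pi=DP(a,H)$ with $a>0$. For $x=(x_1,\dots,x_n)$, the posterior $\Pi_x$ is the DP with parameter measure $aH+\sum_i\delta_{x_i}$ (Ferguson, 1973). An RB ratio above one is evidence for a hypothesis, and a ratio below one is evidence against it (Evans, 2015).

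Al-Labadi and Evans (2018) introduced the RB test with the Cramér–von Mises distance. They observe that both densities nearly vanish at zero, which makes the ratio hard to determine. They therefore approximate its defining limit at a small prior quantile, and prove consistency with that quantile fixed. Fazeli-Asl et al. (2023) take the same approach with the MMD. Neither paper evaluates the limit or shows that it exists.

The closest earlier result is due to Carota and Parmigiani (1996). They showed that, without ties, the Bayes factor of a continuous null against a DP alternative can depend on the data only through $n$. In regular dominated models, ratios over shrinking neighbourhoods converge to the Bayes factor of the point null (Dickey, 1971; Berger and Delampady, 1987). Rousseau (2007) studies this approximation for nonparametric GOF. That reasoning does not apply here, because $\Pi$ and $\Pi_x$ are mutually singular and there is no likelihood. Theorem 6 shows that its conclusion can be false.

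Known small-ball estimates for gamma and Dirichlet processes, such as those of Aurzada and Dereich (2009) and Nguyen (2016), work on the logarithmic scale. Our question requires the ratio of two such probabilities up to a factor $1+o(1)$.

## 3 The Exact RB Ratio

We use the DP and $H$ themselves, without the finite Monte Carlo approximations used to simulate them. Put $P(\varepsilon)=\Pi(D\le\varepsilon)$ and $P_x(\varepsilon)=\Pi_x(D\le\varepsilon)$. The first is positive, since $H$ is in the weak support of $\Pi$. Following Evans (2015), define

$$RB_\varepsilon(x)=\frac{P_x(\varepsilon)}{P(\varepsilon)},\qquad RB(0\,|\,x)=\lim_{\varepsilon\downarrow0}RB_\varepsilon(x).\tag{1}$$

If the ratio of the posterior and prior densities of $D^2$ has a limit at zero, then the limit in (1) exists and agrees with it.

Write $(a)_n=a(a+1)\cdots(a+n-1)$ and

$$B_{a,n}=\frac{(a)_n}{a^n}=\prod_{i=0}^{n-1}\Big(1+\frac ia\Big).$$

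On samples without ties, the prior predictive law is $H^n/B_{a,n}$. Thus $B_{a,n}$ is the Bayes factor discussed above. For an event $\mathcal E$ concerning $F$ and disjoint sets $A_1,\dots,A_n$, it follows that

$$\int_{A_1\times\cdots\times A_n}\Pi_x(\mathcal E)\,H^n(dx)=B_{a,n}\,E_\Pi\Big[1_{\mathcal E}\prod_iF(A_i)\Big],\qquad \int_{\mathfrak X^n}\Pi_x(\mathcal E)\,H^n(dx)\le B_{a,n}\Pi(\mathcal E).\tag{2}$$

This settles the easy case in which the observations are rounded.

**Proposition 1.** *Suppose that $D(F_j)\to0$ implies $F_j\to H$ weakly, as it does for Gaussian and Matérn kernels on $\mathbb R^d$. Let $A_1,\dots,A_n$ be disjoint, with $H(A_i)>0$ and $H(\partial A_i)=0$. Then*

$$\frac{\Pi(D\le\varepsilon\mid X_1\in A_1,\dots,X_n\in A_n)}{P(\varepsilon)}\longrightarrow B_{a,n}\quad\text{as }\varepsilon\downarrow0.$$

Proposition 1 concerns averages of $RB_\varepsilon$ over fixed boxes. It says nothing about the value at an observed sample, which is the subject of the next two sections.

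## 4 A Data-Free Limit for Matérn Kernels

We assume one of the following.

- **(K1)** $\mathfrak X$ is $\mathbb R$, $[0,1]$ or a circle, and $\|f\|_{\mathcal H}^2=\sum_{j=0}^sb_j\int|f^{(j)}|^2$, with $s\ge1$ an integer and all $b_j>0$.
- **(K2)** $\mathfrak X=[0,1]$, $s=1$ and $\|f\|^2_{\mathcal H}=f(0)^2+\int|f'|^2$.

On $\mathbb R$, (K1) includes the Matérn kernel of order $s-\frac12$ with any bandwidth. The cases $s=1,2$ are the exponential and Matérn kernels listed by Fazeli-Asl et al. (2023). Under (K2) with $H$ uniform, $D^2$ is the Cramér–von Mises distance.

**Theorem 2.** *Assume (K1) or (K2). Let $H$ have finite moments of all orders and a positive $C^\infty$ density on an open subset $O$ of the interior of $\mathfrak X$. Let $x\in O^n$.*

*i. If $x_1,\dots,x_n$ are distinct, then $RB(0\,|\,x)=B_{a,n}$. The convergence in (1) is locally uniform on the set of such $x$.*

*ii. If two observations coincide, then $RB(0\,|\,x)=0$.*

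The exact test is therefore a test for ties.

**Corollary 3.** *Let $n\ge2$.*

*i. In the setting of Theorem 2, let the sample come from any non-atomic $F_1$ with $F_1(O)=1$. Then $RB(0\,|\,X_{1:n})=B_{a,n}>1$ almost surely, so the exact test has power zero.*

*ii. Let $H$ be any continuous distribution function on $\mathbb R$, and use the distance $\int(F-H)^2dH$ of Al-Labadi and Evans (2018). If $H(x_1),\dots,H(x_n)$ are distinct points of $(0,1)$, then the RB ratio at zero exists and equals $B_{a,n}$.*

For example, take $H=N(0,1)$, the exponential kernel, and the values $a=25$, $n=50$ used by Fazeli-Asl et al. (2023). The sample $101,102,\dots,150$ has exact RB ratio about $6.8\times10^{13}$ in favour of $N(0,1)$. The estimate based on the $0.05$ quantile can never exceed $20$.

The proof shows that $\log P_x(\varepsilon)$ is almost convex in $x$ on a scale that shrinks with $\varepsilon$. We move the observations by deforming the random measure in two opposite directions, so that the first-order costs cancel. This device comes from proofs of the Mermin–Wagner theorem (Fröhlich and Pfister, 1981; Richthammer, 2007). The difficulty here is that a deformation can push $F$ out of the ball. We compensate by adjusting the masses of many small intervals away from the data.

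## 5 Oscillation under the Gaussian Kernel

Let $H$ be uniform on the unit circle $\mathbb T\subset\mathbb C=\mathbb R^2$, and let $k(z,w)=\exp(-|z-w|^2/2\sigma^2)$. With $c_j=\int z^j\,F(dz)$,

$$D(F)^2=\sum_{j\ge1}\lambda_j|c_j|^2,\qquad 0<\lambda_{j+1}\le C\lambda_j/j.\tag{3}$$

Indeed, $\lambda_j=2e^{-b}I_j(b)$ with $b=\sigma^{-2}$, and the Bessel function satisfies $I_j(b)\sim(b/2)^j/j!$. We use no property of the kernel other than (3).

### 5.1 Prior and Posterior Moments

For $c=(c_1,\dots,c_m)\in\mathbb C^m$, put $c_0=1$, $c_{-j}=\bar c_j$, $T_m=(c_{i-j})_{0\le i,j\le m}$ and $\Delta_m=\det T_m$. When $T_m>0$, let $\varphi_m$ be the orthonormal polynomial of degree $m$ for these moments, and let $\varphi_m^*(z)=z^m\overline{\varphi_m(1/\bar z)}$.

For distinct $x_1,\dots,x_n\in\mathbb T$, $\zeta\in\mathbb T^n$ and $t\in\mathbb R^n$, define the Hermitian matrix

$$A_{ii}=t_i,\qquad A_{ij}=\frac{1-\zeta_i\bar\zeta_j}{1-x_i\bar x_j}\quad(i\ne j).$$

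With $\mathbf 1=(1,\dots,1)^\top$, set

$$R_x(\zeta)=(a)_n\int_{\{t:\,A>\mathbf 1\mathbf 1^\top\}}\frac{\det(A-\mathbf 1\mathbf 1^\top)^{a-1}}{(\det A)^{a+1}}\,dt\in(0,\infty].\tag{4}$$

**Lemma 4.** *Let $m\ge1$, and let $x_1,\dots,x_n$ be distinct.*

*i. Under $\Pi$, the vector $c$ has Lebesgue density $p_m(c)=(a/\pi)^m\Delta_m^{a-1}\Delta_{m-1}^{-a-1}$ on $\{T_m>0\}$.*

*ii. Under $\Pi_x$, it has density*

$$p_m(c)\,R_x(\zeta)\prod_{i=1}^n|\varphi_m(x_i)|^{-2},\qquad \zeta_i=\varphi_m^*(x_i)/\varphi_m(x_i).\tag{5}$$

Part (i) says that the Verblunsky coefficients of the DP are independent and identically distributed. It is the high-temperature limit of the model of Killip and Nenciu (2004), and analogues on the line are due to Nakano, Trinh and Trinh (2026). We include a short direct proof. Part (ii) is the new ingredient.

At $c=0$, the density ratio in (5) is $R_x(x_1^{-m},\dots,x_n^{-m})$. As more moments are matched, it reads off the values of one fixed function along a rotation of the torus. That function is not constant.

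**Lemma 5.** *Let $n\ge2$, and let $x_j=e^{i\theta_j}$ be distinct.*

*i. $R_x$ is lower semicontinuous.*

*ii. $R_x$ is finite and smooth near $\mathbf 1$, and*

$$R_x(e^{i\psi},1,\dots,1)=1+\frac{\psi}{a+n}\sum_{j=2}^n\cot\frac{\theta_1-\theta_j}2+O(\psi^2).$$

*iii. $R_x(x)=\prod_{i=1}^{n-1}\frac{a+i}{a-i}$ if $a>n-1$, and $R_x(x)=\infty$ otherwise.*

### 5.2 Nonexistence of the Ratio

**Theorem 6.** *Let $n\ge2$, $a>0$ and $\sigma>0$. For $H^n$-almost every $x$, the following hold as $\varepsilon\downarrow0$.*

*i. The limit points of $RB_\varepsilon(x)$ include an open interval around $1$. In particular, $RB(0\,|\,x)$ does not exist, and the verdict changes infinitely often.*

*ii. If $a>n-1$, then $\limsup RB_\varepsilon(x)\ge\prod_{i=1}^{n-1}\frac{a+i}{a-i}>B_{a,n}$. If $a\le n-1$, then $\limsup RB_\varepsilon(x)=\infty$.*

The conclusions hold almost surely under the null and under every alternative with a density on $\mathbb T$. The recommended range $a<n/2$ falls in the unbounded case. The same sample then gives evidence against the null at some arbitrarily small radii, and arbitrarily large ratios in its favour at others.

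## 6 Conclusion

In both settings solved here, the exact RB ratio fails to measure fit. It is data-free for Matérn kernels and the Cramér–von Mises distance, and it is undefined for the Gaussian kernel on the circle. The implemented procedures should be read as tests of $D(F)\le\varepsilon$ for the chosen $\varepsilon$, and our results do not affect their consistency in that sense.

We have not determined the pointwise behaviour for the Gaussian kernel on the line, or for nulls with a density in dimension $d\ge2$. Only Proposition 1 covers those cases.

## References

Al-Labadi, L. and Evans, M. (2018). Prior-based model checking. *Canadian Journal of Statistics*, 46.

Aurzada, F. and Dereich, S. (2009). Small deviations of general Lévy processes. *Annals of Probability*, 37.

Berger, J. O. and Delampady, M. (1987). Testing precise hypotheses. *Statistical Science*, 2.

Carota, C. and Parmigiani, G. (1996). On Bayes factors for nonparametric alternatives. In *Bayesian Statistics 5*.

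Dickey, J. M. (1971). The weighted likelihood ratio, linear hypotheses on normal location parameters. *Annals of Mathematical Statistics*, 42.

Evans, M. (2015). *Measuring Statistical Evidence Using Relative Belief*. CRC Press.

Fazeli-Asl, F., Zhang, M. M. and Lin, L. (2023). A semi-Bayesian nonparametric estimator of the maximum mean discrepancy measure: Applications in goodness-of-fit testing and generative adversarial networks. arXiv:2303.02637.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Annals of Statistics*, 1.

Fröhlich, J. and Pfister, C. (1981). On the absence of spontaneous symmetry breaking and of crystalline ordering in two-dimensional systems. *Communications in Mathematical Physics*, 81.

Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B. and Smola, A. (2012). A kernel two-sample test. *Journal of Machine Learning Research*, 13.

Killip, R. and Nenciu, I. (2004). Matrix models for circular ensembles. *International Mathematics Research Notices*.

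Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Nakano, F., Trinh, H. D. and Trinh, K. D. (2026). The spectral measures of random Jacobi matrices related to beta ensembles at high temperature and Dirichlet processes. arXiv:2601.13674.

Nguyen, X. (2016). Borrowing strength in hierarchical Bayes: Posterior concentration of the Dirichlet base measure. *Bernoulli*, 22.

Richter, H. (1957). Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVFM*, 3.

Richthammer, T. (2007). Translation-invariance of two-dimensional Gibbsian point processes. *Communications in Mathematical Physics*, 274.

Rousseau, J. (2007). Approximating interval hypothesis: p-values and Bayes factors. In *Bayesian Statistics 8*.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statistica Sinica*, 4.

Simon, B. (2005). *Orthogonal Polynomials on the Unit Circle, Part 1*. American Mathematical Society.

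# Supplementary Material

## A Technical Proofs

### A.1 Proof of Proposition 1

By (2), the ratio equals $B_{a,n}E_\Pi[\prod_iF(A_i)/H(A_i)\mid D\le\varepsilon]$. The portmanteau theorem gives $\sup_{D(F)\le\varepsilon}|F(A_i)-H(A_i)|\to0$ for each $i$. ∎

### A.2 Small-Ball Properties of the DP

In Sections A.2–A.4 we work under the assumptions of Theorem 2, with $\varepsilon$ small. Put

$$N=\varepsilon^{-1/s},\qquad \eta=1/200,\qquad \delta=N^{-3/5},\qquad\kappa=N^{-11/10}.$$

Note that $\varepsilon\le1/N\le\delta$.

Fix distinct points $x_1^0,\dots,x_n^0\in O$. Choose disjoint nondegenerate compact intervals $O_1,\dots,O_n,I\subset O$, with $x_i^0$ interior to $O_i$. Choose smooth functions $\psi_i$ supported in the interior of $O_i$ and equal to one on an open interval around $x_i^0$. Let $\mathcal N$ be the product of these open intervals. All estimates are uniform in $x\in\mathcal N$, and the positive constants $c,C$ do not depend on $\varepsilon$.

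Let $\Xi$ be a Poisson process on $\mathfrak X\times(0,\infty)$ with intensity $\mu=aH(d\theta)\,w^{-1}e^{-w}dw$. Let $\xi_1,\dots,\xi_n$ be independent standard exponential variables, and put

$$\gamma=\sum_{(\theta,w)\in\Xi}w\delta_\theta+\sum_i\xi_i\delta_{x_i}.$$

The total mass $|\gamma|$ is Gamma$(a+n)$ and is independent of $F=\gamma/|\gamma|\sim\Pi_x$. For a finite measure, $D$ refers to its normalization.

The number $n_\varepsilon$ of points of $\Xi$ with $w>\varepsilon^8$ is Poisson with mean at most $C\log N$. The total weight $\Sigma_\varepsilon$ of the points with $w\le2\varepsilon^8$ satisfies $E\exp(\Sigma_\varepsilon/2\varepsilon^8)\le e^{2a}$. Hence

$$\Pr(n_\varepsilon>t)\le e^{-t}\quad(t\ge N),\qquad\Pr(\Sigma_\varepsilon>\varepsilon^4)\le e^{-N^2}.\tag{6}$$

**Lemma 7.** *i. $P_x(\varepsilon)\ge\exp(-N^{1+\eta})$.*

*ii. $P_x((1+N^{-\eta})\varepsilon)\le e^NP_x(\varepsilon)$.*

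**Proof.** *Quadrature.* Let $\beta=\eta/(6s)$, and let $Z$ be the set of $z\in\mathfrak X$ with $|z|\le N^\beta$ and $H([z-\varepsilon^8,z+\varepsilon^8])\ge\varepsilon^{14}$. The moment assumption and a partition into intervals of length $\varepsilon^8$ give $H(Z^c)\le\varepsilon^4$. Thus $H'=H(\cdot\,|Z)$ satisfies $\|H'-H\|\le C\varepsilon^4$.

Take $N'\ge1$ and $f\in\mathcal H$. Cut $\{|z|\le N^\beta\}$ into at most $CN'N^\beta$ intervals, each of length and $H'$-mass at most $1/N'$. By Richter (1957), the integrals of $p$ integrable functions can be reproduced by a positive measure with at most $p$ atoms. So there is a probability measure $G=\sum_{i\le m}g_i\delta_{z_i}$ on $Z$, with $m=\lceil CN'N^\beta\rceil$ and $g_i\ge0$, that agrees with $H'$ on $f$ and on all piecewise polynomials of degree less than $s$.

By Taylor's formula, each interval contributes at most $CN'^{-s-1/2}$ times the local $L^2$ norm of $g^{(s)}$ to $|\int g\,d(G-H')|$. The Cauchy–Schwarz inequality gives

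$$\|G-H\|\le CN'^{-s}N^{\beta/2}+C\varepsilon^4.\tag{7}$$

*Insertion.* Suppose that $m\le N^2$. Suppose also that for each $\gamma$ in an event $\mathcal A$ there are $t\in[0,1]$ and such a $G$ with $|\gamma|+t\ge\frac12$ and $D(\gamma+tG)\le\varepsilon-\varepsilon^3$. In place of $tG$, add to $\Xi$ any points $(\theta_i,w_i)$ with

$$|\theta_i-z_i|\le\varepsilon^8,\qquad w_i-tg_i\in[\varepsilon^6,2\varepsilon^6].$$

Since $\|\delta_\theta-\delta_z\|\le C|\theta-z|^{1/2}$, this replacement changes $D$ by $O(\varepsilon^4)$, so the result lies in the ball. These $m$-tuples have $\mu^m$-measure at least $(c\varepsilon^{20})^m$.

The multivariate Mecke formula (Last and Penrose, 2017, Chapter 4) states that $E\sum_p\Psi(p,\Xi)=\int E\,\Psi(p,\Xi\cup p)\,\mu^m(dp)$ for $\Psi\ge0$, where $p$ ranges over $m$-tuples of distinct points of $\Xi$. Let $\Psi$ be the indicator that all weights in $p$ exceed $\varepsilon^8$, that $D\le\varepsilon$, and that $n_\varepsilon\le2N^2$. Together with (6), this gives

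$$(2N^2)^mP_x(\varepsilon)\ge(c\varepsilon^{20})^m\big(\Pr(\mathcal A)-e^{-N^2}\big).\tag{8}$$

For (i), take $\mathcal A=\{|\gamma|\le\varepsilon^2\}$, $t=1$ and $N'=N^{1+\beta}$. Then $D(\gamma+G)=o(\varepsilon)$ by (7), $m\le CN^{1+2\beta}$, and $\Pr(\mathcal A)\ge c\varepsilon^{2(a+n)}$. Since $2\beta<\eta$, (8) proves (i).

For (ii), let $u=N^{-\eta}$ and $\mathcal A=\{D\le(1+u)\varepsilon,\ \frac12\le|\gamma|\le1\}$. This event has probability $cP_x((1+u)\varepsilon)$. Take $N'=N^{1-2\beta}$, $t=3u|\gamma|/(1-3u)$, and $f$ equal to the embedding of $F-H$. Then $\langle F-H,G-H'\rangle=0$, so

$$D(\gamma+tG)^2\le(1-3u)^2(1+u)^2\varepsilon^2+Cu^2N^{5s\beta}\varepsilon^2+C\varepsilon^5\le(1-u)\varepsilon^2.$$

Now $m\le CN^{1-\beta}$, and (8) and (i) give (ii). ∎

We next construct the masses that will be adjusted. Let $L=\lfloor N/K_0\rfloor$ for a large constant $K_0$. Split $I$ into $3L$ intervals of equal length $\ell$, and let the cells $I_1,\dots,I_L$ be the middle intervals of consecutive triples.

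Let $\chi_l$ be translates of a fixed smooth bump rescaled by $\ell$, with $\chi_l$ supported in the $l$th triple. Then $\|\sum t_l\chi_l\|_{\mathcal H}^2\le C\ell^{1-2s}\sum t_l^2$. By duality,

$$\sum_l\Big(\int\chi_l\,d\nu\Big)^2\le C\ell^{1-2s}\|\nu\|^2,\tag{9}$$

with $C$ independent of $K_0$. Apply (9) with $0\le\chi_l\le1_{I_l}$ and $\nu=F-H$. When $D\le\varepsilon$, at most $CK_0^{-2s}L$ cells have $F(I_l)<c\ell$. Fix $K_0$ so that this number is at most $L/2$.

Put $y_l=NF(I_l)$. Given $\gamma$, mark each cell independently with probability $e^{-1/y_l}$, and let $S$ be the marked set. Let $\mathcal G$ be generated by $S$, by $|\gamma|$, by the restriction of $\gamma$ off the marked cells, and by the normalized restrictions $F_l=F(\cdot\,|I_l)$ for $l\in S$.

The cell masses of $\gamma$ are independent gamma variables, independent of the $F_l$. Given $\mathcal G$, the vector $y=(y_l)_{l\in S}$ therefore lies on a simplex with fixed sum and has density

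$$q(y)\propto\prod_{l\in S}y_l^{aH(I_l)-1}e^{-1/y_l}.$$

The Hessian of $\log q$ is diagonal, and where $\min_ly_l\ge N^{-\eta}/2$ we have

$$|\partial_l\log q|\le CN^{2\eta},\qquad|\partial_l^2\log q|\le CN^{3\eta}.\tag{10}$$

Let $\mathcal V=\{\sum_{l\in S}t_lF_l:\sum t_l=0\}\subset\mathcal H$. Write $F-H=\nu_0+v$ with $v\in\mathcal V$ and $\nu_0\perp\mathcal V$. Then $\nu_0$ is $\mathcal G$-measurable and $v$ is an affine function of $y$. With $r^2=\varepsilon^2-\|\nu_0\|^2$, the event $D\le\varepsilon$ is $\|v\|^2\le r^2$. Applying (9) with $\chi_l=1$ on $I_l$ shows that increments satisfy

$$|\Delta y|\le C\sqrt N\,\|\Delta v\|/\varepsilon,\tag{11}$$

where $|\cdot|$ is the Euclidean norm.

**Lemma 8.** *For a small constant $c_0>0$, let $\mathcal E$ be the event that $D\le\varepsilon$ and the following hold.*

*(a) $1/N\le|\gamma|\le N$. Among the points of $\Xi$ outside $I$, at most $N^{1+2\eta}$ have $w>\varepsilon^8$, and those with $w\le2\varepsilon^8$ have total weight at most $\varepsilon^4$.*

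*(b) $|S|\ge c_0N$.*

*(c) $\min_{l\in S}y_l\ge N^{-\eta}$.*

*(d) $r\ge N^{-3\eta}\varepsilon$.*

*Then $\Pr(\mathcal E)=(1-o(1))P_x(\varepsilon)$.*

**Proof.** Given $D\le\varepsilon$, condition (a) fails with probability $o(1)$, by (6), Lemma 7(i) and the independence of $|\gamma|$ and $F$. At least $L/2$ cells have marking probability bounded below, which gives (b). Condition (c) fails with conditional probability at most $L\exp(-N^\eta)$.

For (d), fix a value of $\mathcal G$ for which (b) holds and $0<r<N^{-3\eta}\varepsilon$. Let

$$Y=\{y:\ \|v\|\le r,\ \min_ly_l\ge N^{-\eta}\}.$$

By (11), $Y$ has diameter at most $C\sqrt N\,N^{-3\eta}$. It therefore meets at most $C^N$ lattice cubes of side $N^{-3\eta}$, because their integer indices lie in an $\ell^1$ ball of radius $CN$ in dimension at most $N$.

Take the piece of $Y$ with the largest $q$-mass, and dilate it by $\Lambda=N^\eta/2$ about one of its points. Each coordinate moves by at most $N^{-2\eta}$, so by (10) the density is multiplied by at least $C^{-N}$. Volume is multiplied by $\Lambda^{|S|-1}$. On the image, $D\le\varepsilon+2\Lambda r\le(1+N^{-\eta})\varepsilon$. Hence

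$$\Pr(Y\mid\mathcal G)\le C^N\Lambda^{1-c_0N}\Pr\big(D\le(1+N^{-\eta})\varepsilon\mid\mathcal G\big).$$

Integrating over these values of $\mathcal G$ and using Lemma 7(ii) gives the bound $C^N\Lambda^{1-c_0N}P_x(\varepsilon)=o(P_x(\varepsilon))$. ∎

### A.3 Moving the Observations

**Lemma 9.** *Uniformly in $x\in\mathcal N$ and $h\in[-\delta,\delta]^n$,*

$$P_x(\varepsilon)^2\le(1+o(1))\,P_{x+h}(\varepsilon)\,P_{x-h}(\varepsilon).$$

**Proof.** *Step 1: the deformation.* Let $\rho$ be the density of $H$ on $O$. Put $\phi_h(\theta)=\theta+\sum_ih_i\psi_i(\theta)$. Put $g_h=(\rho\circ\phi_h)\phi_h'/\rho$ on $\bigcup O_i$, and $g_h=1$ elsewhere. Let $U_h\nu$ be the image of the measure $g_h\nu$ under $\phi_h$. Then $U_hH=H$ and $\phi_h(x_i)=x_i+h_i$.

To obtain an absolutely continuous change of law, we leave the smallest atoms fixed. Let $\vartheta(w)=\vartheta_0(w/\varepsilon^8)$, where $\vartheta_0$ is smooth, takes values in $[0,1]$, vanishes on $(0,1]$ and equals one on $[2,\infty)$. Define

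$$\Phi_h(\theta,w)=\big(\phi_{\vartheta(w)h}(\theta),\ w\,g_{\vartheta(w)h}(\theta)\big).$$

In the coordinates $(\theta,\log w)$, the map $\Phi_h-\mathrm{id}$ vanishes at $h=0$, and its derivatives of each order, including those in $h$, are bounded uniformly in $\varepsilon$. So $\Phi_h$ is a diffeomorphism. It is the identity off a set of finite $\mu$-measure.

Form $\gamma^h$ by applying $\Phi_h$ to $\Xi$ and $U_h$ to the $n$ data atoms. A change of variables gives

$$P_{x+h}(\varepsilon)=E\big[J_h\,1\{D(\gamma^h)\le\varepsilon\}\big].\tag{12}$$

Here $J_h$ is the product of the Jacobians of $\Phi_h$ relative to $\mu$ over the points of $\Xi$, multiplied by $\prod_ig_h(x_i)e^{-(g_h(x_i)-1)\xi_i}$.

Only the data atoms and the points with $\theta\in\bigcup O_i$ and $w>\varepsilon^8$ contribute, so $J_h$ is $\mathcal G$-measurable. The logarithm of the factor of an atom of weight $w$ vanishes at $h=0$ and has second derivatives in $h$ bounded by $C(1+w)$. Thus, under (a),

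$$|\log(J_hJ_{-h})|\le C\delta^2N^{1+2\eta}=o(1).\tag{13}$$

*Step 2: the effect on the MMD.* For $f\in\mathcal H$, put $\tilde f=g_h\cdot(f\circ\phi_h)$, so that $\int f\,dU_h\nu=\int\tilde f\,d\nu$. We have

$$\int|f^{(j)}|^2=\int\big|\big((\phi_h')^{-1}\partial\big)^j(\tilde f/g_h)\big|^2\phi_h',$$

and under (K2) also $f(0)=\tilde f(0)$. Hence $\|f\|^2_{\mathcal H}=\langle\tilde f,M_h\tilde f\rangle$, where $M_h$ is smooth in $h$ in operator norm and $M_0$ is the identity. By duality, $\|U_h\nu\|^2=\langle\nu,M_h^{-1}\nu\rangle$.

Let $\nu=F-H$ satisfy $\|\nu\|\le2\varepsilon$, and put $m_h(\nu)=\int(g_h-1)\,d\nu=O(\delta\varepsilon)$. The normalization of $U_hF$, minus $H$, equals

$$\frac{U_h(\nu-m_h(\nu)H)}{1+m_h(\nu)}.$$

The squared norm of the numerator is a bounded quadratic form in $\nu$ that depends smoothly on $h$. Under (a), the normalizations of $\gamma^h$ and $U_h\gamma$ differ by $O(N\varepsilon^4)=O(\varepsilon^3)$ in total variation. Taylor's formula in $h$ now gives a self-adjoint operator $Q$, depending only on $h$, with $\|Q\|\le C\delta$ and

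$$D(\gamma^{\pm h})^2=\|\nu\|^2\pm\langle\nu,Q\nu\rangle+O(\delta^2\varepsilon^2).\tag{14}$$

*Step 3: compensation.* Fix a value of $\mathcal G$ satisfying (a), (b) and (d), all of which are $\mathcal G$-measurable. Let $\mathsf P$ be the orthogonal projection onto $\mathcal V$, and let $\lambda=\langle\nu_0,Q\nu_0\rangle$. Define affine maps of $\mathcal V$ by

$$W(v)=-\mathsf PQ\nu_0-\tfrac12\mathsf PQv-\frac{\lambda}{2r^2}v,\qquad A_\pm(v)=v'\pm W(v'),\qquad v'=(1-\kappa)v.$$

Put $\delta_1=\delta N^{6\eta}=N^{-0.57}$. By (d), both $|\lambda|/r^2$ and the norm of the linear part $W_0$ of $W$ are $O(\delta_1)$. Also $\|W(v')\|\le C\delta_1\varepsilon$ when $\|v\|\le r$. Direct expansion gives

$$2\langle v',W(v')\rangle+\langle\nu_0+v',Q(\nu_0+v')\rangle=\lambda\big(1-\|v'\|^2/r^2\big).$$

Let $y\in Y$, with $Y$ defined as in Lemma 8, and let $y_\pm$ correspond to $A_\pm(v)$. By (11), $y_\pm=y+d_0\pm d_1$ with $|d_0|\le C\kappa\sqrt N$ and $|d_1|\le C\delta_1\sqrt N=CN^{-0.07}$. So every coordinate of $y_\pm$ is at least $N^{-\eta}/2$.

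For the configuration with masses $y_\pm$, (14) becomes

$$D(\gamma^{\pm h})^2=\varepsilon^2-(r^2-\|v'\|^2)(1\mp\lambda/r^2)+O(\delta_1^2\varepsilon^2).$$

This is less than $\varepsilon^2$, because $r^2-\|v'\|^2\ge\kappa r^2\ge N^{-1.13}\varepsilon^2$ while $\delta_1^2=N^{-1.14}$. Writing $\det A_\pm$ for the determinants of the linear parts, we obtain

$$\pi_\pm:=\Pr\big(D(\gamma^{\pm h})\le\varepsilon\mid\mathcal G\big)\ge\det A_\pm\int_Yq(y_\pm)\,dy.\tag{15}$$

*Step 4: cancellation.* Since $N\kappa\to0$ and $N\delta_1^2\to0$,

$$\det A_+\det A_-=(1-\kappa)^{2(|S|-1)}\det(\mathrm{id}-W_0^2)=1+o(1).$$

The terms linear in $d_1$ cancel in the next expression, so (10) gives

$$\log q(y_+)+\log q(y_-)-2\log q(y)=O(\kappa N^{1+2\eta}+\delta_1^2N^{1+3\eta})=o(1).$$

The Cauchy–Schwarz inequality applied to (15) yields $\sqrt{\pi_+\pi_-}\ge(1-o(1))\Pr(Y\mid\mathcal G)$. A second application, with (12) and (13), yields

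$$\sqrt{P_{x+h}(\varepsilon)P_{x-h}(\varepsilon)}\ge E\sqrt{J_hJ_{-h}\pi_+\pi_-}\ge(1-o(1))\Pr(\mathcal E).$$

Lemma 8 completes the proof. ∎

### A.4 Proof of Theorem 2

Let $x\in\mathcal N$ and $A_i=[x_i-\delta,x_i+\delta]$. Bound $1_{A_i}$ above and below by smooth functions with transitions of width $t=N^{-2/3}$. Their norms are at most $Ct^{1/2-s}$. When $D(F)\le\varepsilon$, it follows that

$$|F(A_i)-H(A_i)|\le C(t+t^{1/2-s}\varepsilon)\le CN^{-2/3}=o(\delta).\tag{16}$$

Put $f_\varepsilon=RB_\varepsilon/B_{a,n}$. By (2) and (16), the $H^n$-average of $f_\varepsilon$ over $x+[-\delta,\delta]^n$ is $1+o(1)$. The Lebesgue average is also $1+o(1)$, because $f_\varepsilon\ge0$ and $\rho$ is continuous and positive.

Lemma 9 implies

$$f_\varepsilon(x)\le(1+o(1))\,\frac{f_\varepsilon(x+h)+f_\varepsilon(x-h)}2.$$

Averaging over $h\in[-\delta,\delta]^n$ gives $\sup_{\mathcal N}f_\varepsilon\le1+o(1)$.

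Now let $x$ lie in a compact subset of $\mathcal N$. Choose $h\in[-\delta,\delta]^n$ such that $f_\varepsilon(x+h)$ is at least the average over the cube. Lemma 9, applied at $x+h$, gives $f_\varepsilon(x)f_\varepsilon(x+2h)\ge1-o(1)$. The upper bound at $x+2h$ then gives $f_\varepsilon(x)\ge1-o(1)$. This proves (i).

For (ii), let $x'$ list the distinct values of $x$, with multiplicities $n_i$. By conjugacy, $d\Pi_x/d\Pi_{x'}$ is a constant multiple of $\prod_iF(\{x_i'\})^{n_i-1}$. By (16), this tends to zero uniformly on $\{D\le\varepsilon\}$. Hence $P_x(\varepsilon)=o(P_{x'}(\varepsilon))$, and (i) applies to $x'$. ∎

### A.5 Proof of Corollary 3

For (i), a sample from a non-atomic law almost surely has no ties. For (ii), push $F$ forward by the distribution function $H$. The prior becomes a DP with uniform base, the observations become $H(x_i)$, and the distance becomes $D^2$ under (K2). Apply Theorem 2 with $O=(0,1)$. ∎

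### A.6 Proof of Lemma 4

Let $v(z)=(1,z,\dots,z^m)^\top$ and $K_m(z,w)=\sum_{j\le m}\varphi_j(z)\overline{\varphi_j(w)}=v(w)^*T_m^{-1}v(z)$. We use three standard facts (Simon, 2005, Chapters 1–2).

- **(F1)** The Verblunsky coefficients $\alpha_0,\dots,\alpha_{m-1}$, each in the open unit disc, parametrize $\{T_m>0\}$. The moment $c_{j+1}$ is $\bar\alpha_j\prod_{i<j}(1-|\alpha_i|^2)$ plus a smooth function of the earlier coefficients. Also $\Delta_m=\prod_{j<m}(1-|\alpha_j|^2)^{m-j}$.
- **(F2)** $\varphi_m$ has no zeros on $\mathbb T$, and $\int|\varphi_m|^{-2}dH=1$.
- **(F3)** $(1-z\bar w)K_{m-1}(z,w)=\varphi_m^*(z)\overline{\varphi_m^*(w)}-\varphi_m(z)\overline{\varphi_m(w)}$, and $\varphi_m^*=K_m(\cdot,0)/K_m(0,0)^{1/2}$.

By (F1), the Jacobian of $\alpha\mapsto c$ is $\Delta_{m-1}^2$. So $p_m$ is the density of $c$ when the $\alpha_j$ are independent with density $(a/\pi)(1-|\alpha|^2)^{a-1}$. In particular, it is a probability density.

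Let $c'\sim p_m$ be independent of $(w_0,\dots,w_n)\sim\mathrm{Dirichlet}(a,1,\dots,1)$, and put $c_j=w_0c'_j+\sum_{i\ge1}w_ix_i^j$. The density of $c$ is

$$(a)_n\int w_0^{a-1-2m}p_m(c')\,dw_1\cdots dw_n,\qquad w_0T_m(c')=T_m(c)-\sum_iw_iv(x_i)v(x_i)^*.$$

Let $W=\operatorname{diag}(w_1,\dots,w_n)$, and let $\mathbf K_l=(K_l(x_i,x_j))_{i,j}$ be computed from $c$. By Schur complements, the conditions $w_0>0$ and $T_m(c')>0$ together are equivalent to $W^{-1}>\mathbf K_m$, and

$$\Delta_l(c')=w_0^{-l-1}\Delta_l(c)\det(I-W\mathbf K_l),\qquad l=m-1,m.$$

All powers of $w_0$ cancel. With $u_i=1/w_i$ and $U=\operatorname{diag}(u)$, the density of $c$ becomes

$$p_m(c)\,(a)_n\int_{U>\mathbf K_m}\det(U-\mathbf K_m)^{a-1}\det(U-\mathbf K_{m-1})^{-a-1}du.$$

Let $\Gamma=\operatorname{diag}(\varphi_m(x_i))$. By (F3), $U-\mathbf K_{m-1}=\Gamma A\Gamma^*$ and $U-\mathbf K_m=\Gamma(A-\mathbf 1\mathbf 1^\top)\Gamma^*$, where $A$ is the matrix in (4) and $du=|\det\Gamma|^2dt$. So $c$ has density (5).

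It remains to identify $p_m$ with the prior density. For $n=1$, we have $R_x=a\int_1^\infty(t-1)^{a-1}t^{-a-1}dt=1$. Averaging (5) over $x_1\sim H$ and using (F2) shows that $p_m$ is invariant under the random map $c'\mapsto c$. The prior law of the moments is also invariant, by the identity $F\overset d=w_0F+w_1\delta_{X}$ with $X\sim H$ (Sethuraman, 1994).

The invariant law is unique, since two chains driven by the same randomness have their difference multiplied by $w_0$ at each step. This proves (i). Part (ii) follows because $w_0F+\sum_iw_i\delta_{x_i}\sim\Pi_x$ when $F\sim\Pi$. ∎

### A.7 Proof of Lemma 5

For fixed $t$, the integrand of (4) is continuous in $\zeta$ on an open set and zero elsewhere. Fatou's lemma gives (i).

For (ii), write $A=W^{-1}+E$, where $W=\operatorname{diag}(w)$, $w_i=1/t_i$, and $E$ is the off-diagonal part. The matrix $E$ is small when $\zeta$ is near $\mathbf 1$. The condition $A>\mathbf 1\mathbf 1^\top$ forces $w\in(0,1)^n$. For small $E$, it is therefore equivalent to $w>0$, $\sum w_i<n$ and $\tau<1$, where $\tau=\mathbf 1^\top(I+WE)^{-1}W\mathbf 1$. On this domain,

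$$R_x(\zeta)=(a)_n\int\det(I+WE)^{-2}(1-\tau)^{a-1}dw.$$

Write $w=u\omega$ with $\omega$ in the unit simplex. Then $\tau=u-u^2\omega^\top E\omega+O(\|E\|^2)$ is smooth, vanishes at $u=0$, and is $C^1$-close to $u$ on $[0,n]$. Change variables from $u$ to $\tau\in(0,1)$. The integrand becomes $(1-\tau)^{a-1}$ times a smooth function of $(\tau,\omega,E)$, which proves finiteness and smoothness.

To first order, $\det(I+WE)=1+O(\|E\|^2)$ and

$$u^{n-1}du=\big(\tau^{n-1}+(n+1)\tau^n\,\omega^\top E\omega+O(\|E\|^2)\big)d\tau.$$

At $E=0$, the integrand is a probability density under which $\tau\sim\mathrm{Beta}(n,a)$ and $\omega$ is independent and uniform. The means of $\tau$ and of $\omega_i\omega_j$, $i\ne j$, are $n/(a+n)$ and $1/(n(n+1))$. Hence

$$R_x(\zeta)=1+\frac1{a+n}\sum_{i\ne j}E_{ij}+O(\|E\|^2).$$

The identity $1/(1-e^{i\theta})=\frac12+\frac i2\cot\frac\theta2$ gives the stated expansion.

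For (iii), when $\zeta=x$ the matrix $A-\mathbf 1\mathbf 1^\top$ is diagonal. The substitution $w_i=1/(t_i-1)$ gives

$$R_x(x)=(a)_n\int_{(0,\infty)^n}\Big(1+\sum_iw_i\Big)^{-a-1}dw.$$

The integral equals $1/(a(a-1)\cdots(a-n+1))$ if $a>n-1$, and diverges otherwise. ∎

### A.8 Proof of Theorem 6

Take $\varepsilon_m^2=m^{1/2}\lambda_m$, which tends to zero. Let

$$\mathcal B_m=\Big\{c\in\mathbb C^m:\sum_{j\le m}\lambda_j|c_j|^2\le\varepsilon_m^2\Big\},\qquad V_m=|\mathcal B_m|=\frac{\pi^m\varepsilon_m^{2m}}{m!\,\lambda_1\cdots\lambda_m}.$$

Define $\mathcal B_m'$ in the same way with $\varepsilon_m^2$ replaced by $\varepsilon_m^2-\sum_{j>m}\lambda_j$. By (3), this is at least $\varepsilon_m^2(1-Cm^{-3/2})$, so $|\mathcal B'_m|\sim V_m$. Since all moments have modulus at most one,

$$\{c\in\mathcal B_m'\}\subset\{D\le\varepsilon_m\}\subset\{c\in\mathcal B_m\}.\tag{17}$$

*The densities near zero.* Let $\Omega_m=\{c:|c_j|\le m^{-1/8}2^{j-m}\text{ for }j\le m\}$. On $\Omega_m$, the matrix $T_m-I$ has zero trace, and its Hilbert–Schmidt norm and absolute row sums are $O(m^{-1/8})$. Thus $\Delta_m\to1$, $\Delta_{m-1}\to1$, and $K_m(z,0)\to1$ for $|z|\le1$, all uniformly. By (F3), uniformly for $c\in\Omega_m$ and $z\in\mathbb T$,

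$$p_m(c)\sim(a/\pi)^m,\qquad|\varphi_m(z)|\to1,\qquad\varphi_m^*(z)/\varphi_m(z)=z^{-m}+o(1).\tag{18}$$

*The rest of the ball.* By (3), for large $m$ and all $j<m$ we have $4^j\lambda_j\ge4^{m-1}\lambda_{m-1}$. On $\mathcal B_m$, this gives $|c_j|\le Cm^{-1/4}2^{j-m}$ for $j<m$. So a point of $\mathcal B_m$ lies outside $\Omega_m$ exactly when $|c_m|>m^{-1/8}$, and

$$|\mathcal B_m\setminus\Omega_m|=(1-m^{-3/4})^mV_m=o(V_m).$$

For such a point, $\sum_{j<m}\lambda_j|c_j|^2\le\varepsilon_m^2(1-m^{-3/4})$. This ellipsoid in $\mathbb C^{m-1}$ has volume at most $Cm^{1/2}e^{-m^{1/4}}V_m$. On it, the argument for (18) gives $p_{m-1}\le2(a/\pi)^{m-1}$. Therefore

$$\Pi(c\in\mathcal B_m\setminus\Omega_m)\le Cm^{1/2}e^{-m^{1/4}}(a/\pi)^mV_m.\tag{19}$$

Equations (17)–(19) give $P(\varepsilon_m)\sim(a/\pi)^mV_m$. By (19) and the inequality in (2),

$$\int\sum_m\frac{\Pi_x(c\in\mathcal B_m\setminus\Omega_m)}{P(\varepsilon_m)}\,H^n(dx)<\infty.$$

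The summands thus tend to zero for almost every $x$.

*The limit points.* Almost every $x$ also has the following properties. Its coordinates are distinct, the cotangent sum in Lemma 5(ii) is nonzero, and, by Kronecker's theorem, every $\zeta\in\mathbb T^n$ is a limit point of $(x_1^{-m},\dots,x_n^{-m})$. Fix such an $x$ and a subsequence converging to a given $\zeta$.

Both $\mathcal B_m\cap\Omega_m$ and $\mathcal B_m'\cap\Omega_m$ have volume $(1+o(1))V_m$. Along the subsequence, (5), (17), (18) and Lemma 5(i) give

$$\liminf RB_{\varepsilon_m}(x)\ge R_x(\zeta).$$

If $R_x$ is finite and continuous at $\zeta$, they give $RB_{\varepsilon_m}(x)\to R_x(\zeta)$, because $\mathcal B_m\setminus\Omega_m$ contributes $o(1)$. Letting $\zeta$ range near $\mathbf 1$ and using Lemma 5(ii) proves (i). Taking $\zeta=x$ and using Lemma 5(iii) proves (ii). ∎
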